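\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The Price of Democracy in Convex Recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex programs recover structured signals from a small number of Gaussian measurements, and such measurements are said to be \emph{democratic} because any few of them can be spared. We ask how many more measurements must be taken, once recovery first succeeds, before it succeeds no matter which $D$ of them are erased. For $D$ small compared with the statistical dimension $\delta$ of the descent cone, the answer is $(2+o(1))D\log(\delta/D)$, whatever the signal and the regularizer. This law holds when its value is small compared with the squared width of the phase transition, and fails when its value is large compared with it. It is valid even for $D=1$, where the cost is far smaller than the transition window, and for small $D$ we also prove a central limit theorem. The reason is that near the threshold the measurements take part in a weighted vote, with independent $\chi^2_1$ weights. As a second consequence, at the moment of first success an average fraction $1-2/\pi$ of the measurements are individually indispensable.
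\end{abstract}

\section{Introduction}

In compressive sensing and its extensions, one observes $\bPhi x$ for an unknown $x\in\R^N$ and minimizes a convex function $f$, such as the $\ell_1$ norm, over all vectors that agree with the observations. The signal is the unique minimizer exactly when
\begin{equation}\label{eq:nsp}
\ker\bPhi\cap\cC=\{0\},
\end{equation}
where $\cC$ is the cone of directions along which $f$ does not increase at $x$~\cite{CRPW}. We let $\cC\subset\R^N$ be any closed convex cone that is not a subspace, and we let the rows of $\bPhi$ be an infinite sequence of independent standard Gaussian vectors, which arrive one at a time. (Replacing a descent cone by its closure almost surely makes no difference; see the proof of Theorem~1.2 in~\cite{GNP}.)

Davenport, Laska, Boufounos, and Baraniuk~\cite{DLBB,LBDB} call a matrix democratic if it keeps the restricted isometry property after the loss of any $D$ rows. They show that about $O(D\log N)$ extra Gaussian rows achieve this. They also describe an experiment on a single signal, which would compare the erasure of $D$ random measurements with the erasure of the worst $D$. Since the worst set is out of computational reach, they sample $300$ sets in its place, and infer that an adversarial erasure costs more than one measurement. Our purpose is to determine the outcome of the ideal experiment. We write $[M]=\{1,\dots,M\}$, and $\bPhi^\Gamma$ for the matrix formed by the rows in $\Gamma$.

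\begin{definition}
A finite set $\Gamma$ is \emph{sufficient} if $\bPhi^\Gamma$ satisfies \eqref{eq:nsp}. Let $T_D$ be the least $M$ such that $[M]\setminus\Lambda$ is sufficient whenever $|\Lambda|\le D$. The \emph{price of democracy} is $T_D-T_0$.
\end{definition}

Supersets of sufficient sets are sufficient, so the property defining $T_D$ holds for every $M\ge T_D$. Clearly $T_D-T_0\ge D$. Erasing the first $D$ rows, without looking at them, shifts the distribution of $T_0$ by exactly $D$.

The time $T_0$ is well understood. Let $\Pi_\cC$ be the Euclidean projection onto $\cC$, let $\bg$ be a standard Gaussian vector, and set
\[
\delta=\delta(\cC)=\E\|\Pi_\cC\bg\|^2,\qquad \sigma=\sigma(\cC)=\|\E\,\Pi_\cC\bg\|,
\]
so that $\sigma^2\le\delta\le N$. Amelunxen, Lotz, McCoy, and Tropp~\cite{ALMT} showed that $T_0$ concentrates at the \emph{statistical dimension} $\delta$. Goldstein, Nourdin, and Peccati~\cite{GNP} and Kabluchko~\cite{Kab} showed that its fluctuations are asymptotically Gaussian, and their bounds give $\frac43\sigma^2-\frac14\le\Var T_0\le2\sigma^2$. Thus $\sigma$ is the width of the phase transition. In the standard examples $\sigma^2$ is of order $\delta$.

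Less is known about $T_D$. Voroninski and Xu~\cite{VX} and Han and Xu~\cite{HX} quantified how much the deletion of rows can distort a Gaussian matrix. Gordon's inequality~\cite{Gor} can be applied to all row submatrices at once, as is done for singular values in~\cite{AFN}. For $D=o(\delta)$ this routinely gives
\begin{equation}\label{eq:gordon}
T_D\le\delta+(2+o(1))D\log(\delta/D)+O_P(\sqrt\delta).
\end{equation}
There are two reasons why this does not answer our question. First, the error term hides the price altogether when $D\log\delta\ll\sqrt\delta$. Second, these arguments give no lower bound. Deleting rows can shorten $\bPhi z$ without annihilating it, and the choice of rows is a nonconvex problem, so the usual converse to Gordon's inequality is unavailable. Indeed \eqref{eq:gordon} also holds for a nonzero subspace, where the true price is only $D$. We know of no earlier lower bound for general cones beyond the trivial one.

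Section~\ref{sec:main} determines the price and derives it from a description of the sets whose erasure is fatal. Section~\ref{sec:disc} gives examples and comparisons, and Section~\ref{sec:thms} proves the supporting results. Limits are taken along an arbitrary sequence of cones, and ``with high probability'' means with probability tending to one. The symbols $O_P$ and $o_P$ denote bounds in probability, and $A$ denotes an absolute constant that may change from line to line.

\section{Democracy has a universal price}\label{sec:main}

Let $g$ be a standard normal variable and let $\bar F(s)=\PP(g^2>s)$. For $1\le D=o(\delta)$, define $q$ by $\bar F(q)=D/\delta$, and put
\[
\ell=\delta\,\E[g^2;\,g^2>q]=(2+o(1))\,D\log(\delta/D).
\]
This is the typical sum of the $D$ largest among $\delta$ squared Gaussians. Note that $\ell\to\infty$, $D=o(\ell)$, and $\ell=o(\delta)$.

\begin{theorem}\label{thm:price}
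Suppose that $1\le D=o(\delta)$.
\begin{enumerate}
\item[(a)] If $\ell=o(\sigma^2)$, then $\displaystyle\frac{T_D-T_0}{2D\log(\delta/D)}\to1$ in probability.
\item[(b)] If $\ell=o(\sqrt\sigma)$, then $\displaystyle\frac{T_D-T_0-\ell}{\sqrt{2\ell}}\to\mathcal N(0,1)$ in distribution.
\item[(c)] If $\sigma^2=o(\ell)$, then $(T_D-T_0)/\ell\to0$ in probability.
\item[(d)] In all cases $T_D-T_0\le(1+o_P(1))\,\ell$.
\end{enumerate}
\end{theorem}

Our second result concerns the moment of first success. Call a measurement $i\le T_0$ \emph{indispensable} if $[T_0]\setminus\{i\}$ is not sufficient.

\begin{theorem}\label{thm:fraction}
If $\sigma\to\infty$, then the fraction of the first $T_0$ measurements that are indispensable converges in distribution to $\bar F(\xi)$, where $\xi$ has density $\bar F$ on $(0,\infty)$. Its expectation tends to $1-2/\pi$.
\end{theorem}

Both results come from the next theorem, which is proved in Section~\ref{sec:thms}. Shortly after $T_0$, every measurement has a weight, and a coalition of measurements can block recovery by withdrawing essentially when its total weight exceeds a quota.

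\begin{theorem}\label{thm:vote}
Let $r\to\infty$ be an integer and let $\beta\to0$ be positive, with $r+\sigma=o(\beta^4\sigma^2)$. On an extension of the probability space there are a random time $M$, a random quota $B$, and i.i.d.\ standard normal variables $g_1,g_2,\dots$ independent of $(M,B)$, with the following properties.
\begin{enumerate}
\item[(i)] With high probability, $r\le M-T_0+1\le3r$ and $r/2\le B\le4r$.
\item[(ii)] For $\Lambda\subset[M]$ put $w(\Lambda)=\sum_{i\in\Lambda}g_{M+1-i}^2$. For each $m$, let $\cL_m$ be a deterministic family of at most $e^r$ subsets of $[m]$, each of size at most $4r$. Then there is a nonnegative $\err=O_P(\beta r)$ such that, with high probability, every $\Lambda\in\cL_M$ satisfies
\begin{align*}
w(\Lambda)\le B-\err\ &\Longrightarrow\ [M]\setminus\Lambda\text{ is sufficient},\\
w(\Lambda)> B+\err\ &\Longrightarrow\ [M]\setminus\Lambda\text{ is not sufficient}.
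\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
We prove (a) and (b) here. The upper bounds (c) and (d) are proved in Section~\ref{sec:thms}. The plan is to run time backward from $M$ and to identify $T_D$ and $T_0$ as two passage times of one random walk.

Take $r=\lceil4\ell\rceil$. In case (a), let $\beta\to0$ slowly enough for Theorem~\ref{thm:vote} to apply. In case (b), choose $\sigma^{-1/4}\ll\beta\ll\ell^{-1/2}$, so that it applies and $\beta r=o(\sqrt\ell)$. For $3r\le m\le2\delta$, let $\cL_m$ consist of the sets
\begin{equation}\label{eq:family}
\{m-k+1,\dots,m\}\cup J,\qquad 0\le k\le3r,\quad J\subset[m-k],\quad |J|\le D,
\end{equation}
and let $\cL_m$ be empty for other $m$. Eventually these sets have size at most $4r$, and their number is at most $(3r+1)(2e\delta/D)^D\le e^r$. By (i) and Lemma~\ref{lem:T0} below, $M=\delta+O_P(\sqrt\delta+\ell)$, so $3r\le M\le2\delta$ with high probability. We work on this event and on the events in Theorem~\ref{thm:vote}.

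The weight of the last $k$ measurements is $S_k=g_1^2+\dots+g_k^2$. Let $\nu(s)=\max\{k\ge0:S_k\le s\}$. We may erase the last $M-T_0$ measurements but not the last $M-T_0+1$, so (ii) gives
\begin{equation}\label{eq:k0}
\nu(B-\err)\le M-T_0\le\nu(B+\err).
\end{equation}

Next, let $H_k$ be the sum of the $D$ largest weights in $[M-k]$. For $k\le3r$ we have $H_{3r}\le H_k\le H_0$. Since the $g_i$ are independent of $M$, Lemma~\ref{lem:top} applies to $H_0$ and $H_{3r}$, and yields
\[
\err':=\err+\max_{k\le3r}|H_k-\ell|=O_P\big(\beta\ell+\sqrt D+D\ell/\delta\big).
\]
This is $o_P(\ell)$ in case (a) and $o_P(\sqrt\ell)$ in case (b). For a given $k\le 3r$, the heaviest set in \eqref{eq:family} has weight $S_k+H_k$. Hence $T_D\le M-k$ if $S_k\le B-\ell-\err'$, and $T_D>M-k$ if $S_k>B-\ell+\err'$. Since $B\ge2\ell$, the first case holds for $k=0$ with high probability. Also $M-T_D\le M-T_0<3r$. Therefore
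\begin{equation}\label{eq:kD}
\nu(B-\ell-\err')\le M-T_D\le\nu(B-\ell+\err').
\end{equation}

The steps of $S_k$ have mean $1$ and variance $2$. By the functional central limit theorem for renewal processes~\cite[Theorem~14.6]{Bil}, the process $Z_r(s)=(\nu(rs)-rs)/\sqrt{2r}$ converges on $[0,5]$ to standard Brownian motion. Subtracting \eqref{eq:kD} from \eqref{eq:k0}, and using $\err'=o_P(r)$ and the continuity of the limit, we obtain
\[
T_D-T_0=\ell+\sqrt{2r}\,\Big[Z_r\Big(\frac Br\Big)-Z_r\Big(\frac{B-\ell}{r}\Big)\Big]+O(\err')+o_P(\sqrt\ell).
\]
The quota $B$ is independent of $Z_r$, and $\ell/r\to1/4$, so the bracket converges in distribution to $\mathcal N(0,1/4)$. This proves (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fraction}]
Let $I_i$ be the indicator that measurement $i$ is indispensable, and fix $j\ge1$. Given $T_0=m$, the variables $I_1,\dots,I_{m-1}$ are exchangeable. Since $T_0\to\infty$ in probability, the $j$th moment of the fraction in question is $\E[I_1\cdots I_j]+o(1)$.

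Apply Theorem~\ref{thm:vote} with $r=\lceil\sigma^{1/10}\rceil$ and $\beta=\sigma^{-1/5}$, so that $\err=o_P(1)$. For $m>3r+j$ use the sets \eqref{eq:family} with $J\subset[j]$ and $|J|\le1$. By the renewal theorem~\cite[Section~XI.4]{Fel}, both $B-S_{\nu(B)}$ and $S_{\nu(B)+1}-B$ converge in distribution to $\xi$. As $\xi>0$ almost surely, \eqref{eq:k0} shows that $M-T_0=\nu(B)$ with high probability. In particular, with high probability $B-S_{\nu(B)}$ is determined by $B,g_1,\dots,g_{3r}$. Given $M>3r+j$, the weights $w(\{1\}),\dots,w(\{j\})$ are i.i.d.\ $\chi^2_1$ variables independent of these. Their law is continuous, so (ii) implies that with high probability
\[
I_i=1\iff w(\{i\})>B-S_{\nu(B)}\qquad(1\le i\le j).
\]
Thus $\E[I_1\cdots I_j]\to\E\,\bar F(\xi)^j$, and moments determine a law on $[0,1]$. Finally,
\[
\E\,\bar F(\xi)=\int_0^\infty\bar F(s)^2\,ds=\E\min(g_1^2,g_2^2)=1-\tfrac12\E|g_1^2-g_2^2|=1-\frac2\pi.\qedhere
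\]
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Examples}

For $\ell_1$ minimization at a signal with $1\le K\le N/2$ nonzero entries, Lemma~\ref{lem:l1} shows that $\sigma^2$ and $\delta$ are both of order $K\log(N/K)$. Consequently
\[
T_D-T_0=(2+o_P(1))\,D\log\frac{K\log(N/K)}{D}\qquad\text{whenever }1\le D=o\big(K\log(N/K)\big).
\]
This confirms the inference of~\cite{DLBB} that an adversarial erasure costs more than one measurement, and shows that no constant cost per erasure is enough. If $K$ is proportional to $N$, protection against a single erasure costs
\[
T_1-T_0=2\log N+2\sqrt{\log N}\,Z,
\]
where $Z$ is asymptotically standard normal, although $T_0$ and $T_1$ each fluctuate on the scale $\sqrt N$. Theorem~\ref{thm:vote} also indicates why sampling a few erasure patterns understates the price. A set of $D$ measurements chosen blindly has weight about $D$, whereas the heaviest such set has weight about $2D\log(\delta/D)$.

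We also have $\sigma^2\asymp\delta$ for nuclear norm minimization when the rank and the two dimensions grow proportionally~\cite[Theorem~1.4]{GNP}, and for the nonnegative orthant, where $\delta=N/2$ and $\sigma^2=N/(2\pi)$. In the latter case $T_0$ is the number of Gaussian features needed to separate $N$ randomly labeled points by a hyperplane through the origin. It takes about $2\log N$ further features before any one feature can be dropped.

\subsection{Erasures and errors}

The proof in~\cite{DLBB} handles erasures through the matrix $[\,\mathbf I\ \ \bPhi\,]$, which models gross errors at \emph{unknown} positions. This might seem wasteful, since the positions of erasures are known. Foygel and Mackey~\cite{FM} and Zhang, Liu, and Lei~\cite{ZLL} located the threshold of constrained convex recovery under $D$ gross errors that are independent of $\bPhi$. It exceeds $\delta$ by the statistical dimension of the $\ell_1$ descent cone of the error vector, which is $(1+o(1))\ell$, up to a term $O(\sqrt\delta)$. Hence, for $\sqrt\delta\ll\ell\ll\sigma^2$, an adversarial erasure costs asymptotically the same as an oblivious error.

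\subsection{What remains open}

When $\ell$ and $\sigma^2$ are comparable we have only the upper bound (d), and we do not treat $D$ proportional to $\delta$. We do not claim that the range in (b) is optimal. Our results concern one signal at a time, as does the experiment in~\cite{DLBB}. The proofs rely on rotation invariance, so they do not cover other sub-Gaussian matrices.

\section{Supporting theorems}\label{sec:thms}

We use without comment the concentration of Lipschitz functions in Gaussian space and on the sphere, the standard bounds on the extreme singular values of a Gaussian matrix, and Dudley's inequality; see~\cite{Ver}. We also need the following facts from conic geometry~\cite{ALMT,MT}. Every $z$ is the orthogonal sum of $\Pi_\cC z$ and $\Pi_{\cC^\circ}z$, where $\cC^\circ$ is the polar cone. The intrinsic volumes $v_0,\dots,v_N$ of $\cC$ are the probabilities of an integer random variable $V$, and $\|\Pi_\cC\bg\|^2$ is distributed as $\chi^2_V$. They satisfy $v_j(\cC^\circ)=v_{N-j}(\cC)$. When $\cC$ is not a subspace, the even and the odd intrinsic volumes each sum to $1/2$, and the Crofton formula states that
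\begin{equation}\label{eq:crofton}
\PP(T_0>m)=2(v_{m+1}+v_{m+3}+\cdots),\qquad m\ge0.
\end{equation}
Finally, $\Var V\le2\sigma^2$ by~\cite[Theorem~4.1]{GNP}. Our first two lemmas are standard consequences of these facts.

\begin{lemma}\label{lem:T0}
The variable $V$ is distributed as $T_0$ minus an independent fair bit. In particular $\E T_0=\delta+\frac12$ and $\Var T_0\le2\sigma^2$. Moreover,
\begin{equation}\label{eq:conc}
\PP\big(|\sqrt{T_0}-\sqrt\delta|\ge s+2\big)\le4e^{-s^2/2},\qquad s\ge0,
\end{equation}
and \eqref{eq:conc} also holds for subspaces.
\end{lemma}

\begin{proof}
By \eqref{eq:crofton}, $\PP(V\ge k)=\frac12\PP(T_0\ge k)+\frac12\PP(T_0\ge k+1)$ for $k\ge1$, which is the first claim. The median of $\chi_j^2$ lies in $[j-1,j]$, so
\begin{align*}
\PP(T_0\le k)&\le\PP(V\le k)\le2\,\PP(\|\Pi_\cC\bg\|^2\le k),\\
\PP(T_0\ge k)&\le\PP(V\ge k-1)\le2\,\PP(\|\Pi_\cC\bg\|^2\ge k-2).
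\end{align*}
The function $\|\Pi_\cC\bg\|$ is $1$-Lipschitz, with mean in $[\sqrt\delta-1,\sqrt\delta]$, and \eqref{eq:conc} follows. For a subspace, $T_0=\delta$ almost surely.
\end{proof}

The central object in the proofs is the cone of dual certificates,
\[
\cY_m=\{y\in\R^m:(\bPhi^{[m]})^Ty\in\cC^\circ\}.
\]

\begin{lemma}\label{lem:dual}
Almost surely, for all $m$ and all $\Lambda\subset[m]$, the set $[m]\setminus\Lambda$ is sufficient if and only if $\cY_m$ contains a nonzero vector that vanishes on $\Lambda$.
\end{lemma}

\begin{proof}
After relabeling the rows we may assume that $\Lambda$ is empty. The case $m=0$ is trivial. Suppose that $[m]$ is sufficient. If $\bPhi^{[m]}\cC=\R^m$, then for each $z\in\cC$ there is $z'\in\cC$ with $\bPhi^{[m]}(z+z')=0$. This forces $z'=-z$, so $\cC$ would be a subspace. Hence the convex cone $\bPhi^{[m]}\cC$ is not all of $\R^m$, and its polar $\cY_m$ is nonzero.

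It remains to check that the two events have the same probability. For $m\ge N$ both are almost sure. For $m<N$, the row space is a uniformly random subspace of codimension $N-m$. Applying \eqref{eq:crofton} to $\cC^\circ$ gives
\[
\PP(\cY_m\ne\{0\})=2(v_{m-1}+v_{m-3}+\cdots)=1-\PP(T_0>m).\qedhere
\]
\end{proof}

Put $\Delta_m=\delta(\cY_m)$ and $R_m=(m-T_0+1)_+$. The sequence $\Delta_m$ is nondecreasing because $\cY_m\times\{0\}\subset\cY_{m+1}$, and it tends to infinity because $\cY_m$ contains a subspace of dimension at least $m-N$. By Lemma~\ref{lem:dual}, $R_m$ is the least $k$ such that no nonzero vector of $\cY_m$ vanishes on the last $k$ coordinates. In particular, $\Delta_m>0$ if and only if $R_m\ge1$.

Now replace $\bPhi^{[m]}$ by $\bU\bPhi^{[m]}$, where $\bU$ is orthogonal. This preserves the law of $\bPhi$, replaces $\cY_m$ by $\bU\cY_m$, and leaves $\Delta_m$ and $\Delta_{m+1}$ unchanged. Thus
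\begin{equation}\label{eq:inv}
\text{given }(\Delta_m,\Delta_{m+1}),\text{ the law of }\cY_m\text{ is rotation invariant.}
\end{equation}
Cutting a randomly rotated cone by coordinate hyperplanes is equivalent to cutting a fixed cone by random hyperplanes. We may therefore apply \eqref{eq:conc} to the cone $\cY_m$ itself, which gives
\begin{equation}\label{eq:cond}
\PP\big(|\sqrt{R_m}-\sqrt{\Delta_m}|\ge s+2\ \big|\ \Delta_m,\Delta_{m+1}\big)\le4e^{-s^2/2}.
\end{equation}

We need to use \eqref{eq:cond} at random times. A union bound over the likely values of $T_0$ would lose a factor of order $\sigma$, which is too much when $D$ is small. The next lemma avoids this loss.

\begin{lemma}\label{lem:green}
We have
\begin{equation}\label{eq:green}
\sum_{m\ge1}\E\big[(1+\Delta_m)^{-2};\,\Delta_m>0\big]\le A.
\end{equation}
Furthermore, if $r\to\infty$ is an integer, then $\Delta_{T_0+r-1}/r\to1$ in probability.
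\end{lemma}

\begin{proof}
On $\{\Delta_m>0\}$, \eqref{eq:cond} with $s=3$ shows that $1\le R_m\le26(1+\Delta_m)$ with conditional probability at least $1/2$. The sum in \eqref{eq:green} is therefore at most a constant times $\E\sum_{m\ge T_0}R_m^{-2}=\pi^2/6$.

Fix $\epsilon>0$. By \eqref{eq:cond}, $\PP(R_m=r\mid\Delta_m)\le o(1)\,(1+\Delta_m)^{-2}$ uniformly on $\{|\Delta_m-r|\ge\epsilon r\}$, and this probability vanishes on $\{\Delta_m=0\}$. Summing over $m$ with \eqref{eq:green} proves the second claim.
\end{proof}

We come to the main geometric step. For the perceptron, Gardner's replica calculation~\cite{Gar} predicts that the solutions shrink to a point at capacity. We need a statement of this kind for an arbitrary cone. We obtain it after an enlargement of the cone so slight that exponentially many submatrices cannot detect it. The idea is that a linear functional is nearly constant on the unit certificates, which is possible for a convex cone only if it is narrow.

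Append $N^2$ independent Gaussian columns to $\bPhi$, forming $[\,\bPhi\ \ \bPsi\,]$, and identify $\cC$ with $\cC\times\{0\}\subset\R^{N+N^2}$. This does not change the sufficient sets.

\begin{theorem}\label{thm:thin}
Suppose that $\sigma\to\infty$ and $\sqrt\sigma\ll t\ll\sigma$. There is a closed convex cone $\cC'\supset\cC$ in $\R^{N+N^2}$, not a subspace, with the following properties.
\begin{enumerate}
\item[(i)] Eventually $\delta(\cC')-\delta\le e^{-t^2/10}$.
\item[(ii)] With high probability, for all $m\le\delta+t^2/4$, any two unit vectors $y,y'$ in the certificate cone $\cY_m(\cC')$ satisfy $\|y-y'\|^2\le32\,t/\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u_0=\E\,\Pi_{\cC^\circ}\bg/\sigma=-\E\,\Pi_\cC\bg/\sigma$, which is a unit vector in $\cC^\circ$. Let $\cQ=\cC^\circ\times\R^{N^2}$, the polar of $\cC\times\{0\}$. For $a=\sigma\pm t$, define
\[
f_a(z,z')=\frac aN\|z'\|-\ip{z}{u_0},\qquad \cQ_a=\cQ\cap\{f_a\le0\},\qquad \cC_a=\cQ_a^\circ\supset\cC .
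\]
The closed convex cone $\cQ_a$ contains $(u_0,0)$ but not $(-u_0,0)$, so $\cC_a$ is not a subspace. Eventually $0<a\le2\sqrt N\le N$, so $f_a$ is $\sqrt2$-Lipschitz. We will take $\cC'=\cC_{\sigma-t}$.

We first estimate $\delta(\cC_a)$. Let $G=(\bg,\bg')$ be a standard Gaussian vector in $\R^{N+N^2}$. Let $p=(\Pi_{\cC^\circ}\bg,\bg')$ and $p_a$ be its projections onto $\cQ$ and $\cQ_a$, and put
\[
F_a=\|G-p_a\|^2-\|G-p\|^2,\qquad\text{so that}\qquad \E F_a=\delta(\cC_a)-\delta.
\]
The variable $\Xi=f_a(p)$ is a $\sqrt2$-Lipschitz function of $G$, with mean in $[a-\sigma-1,\,a-\sigma]$. Since $p_a\in\cQ$ and $f_a(p_a)\le0$, the obtuse angle property of projections gives
\begin{equation}\label{eq:Flow}
F_a\ge\|p_a-p\|^2\ge\Xi_+^2/2.
\end{equation}
On the other hand $p+\Xi_+(u_0,0)\in\cQ_a$, so $F_a\le\Xi_+^2-2\,\Xi_+\ip{\Pi_\cC\bg}{u_0}$. The inner product has mean $-\sigma$ and variance at most $1$. Writing $\kappa^2=\E\,\Xi_+^2$, we get
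\begin{equation}\label{eq:Fup}
\E F_a\le\kappa^2+2\kappa\sqrt{\sigma^2+1}.
\end{equation}

For $a=\sigma-t$ we have $\PP(\Xi>s)\le e^{-(t+s)^2/4}$ for $s\ge0$, and hence $\kappa^2\le4e^{-t^2/4}$. Since $t^2\gg\sigma$, \eqref{eq:Fup} proves (i).

For $a=\sigma+t$ we have $(t-1)^2\le\kappa^2\le t^2+2$. By \eqref{eq:Flow} and \eqref{eq:Fup}, eventually
\[
\delta(\cC_{\sigma+t})\ge\delta+(t-1)^2/2,\qquad
\sigma(\cC_{\sigma+t})=\|\E p_a\|\le\sigma+\sqrt{\E F_a}\le2\sigma.
\]
Let $m=\lfloor\delta+t^2/4\rfloor$. Since $t^2\gg\sigma$, Chebyshev's inequality and Lemmas~\ref{lem:T0} and~\ref{lem:dual} show that $\cY_m(\cC_{\sigma+t})=\{0\}$ with high probability. Put $\eta=t/\sigma\gg N^{-1/4}$. Since $m\le2N$, with high probability all $m$ singular values of $\bPsi^{[m]}/N$ lie in $[1-\eta,1+\eta]$.

On these two events, every nonzero $y\in\cY_m(\cC')$ obeys the constraint with $a=\sigma-t$ and violates the one with $a=\sigma+t$. Hence
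\[
(1-\eta)^2\sigma\|y\|\le\ip{y}{\bPhi^{[m]}u_0}\le(1+\eta)^2\sigma\|y\|\qquad\text{for all }y\in\cY_m(\cC').
\]
Apply the lower bound to two unit vectors $y,y'$ of this cone, and the upper bound to their sum. We find that
\[
\|y+y'\|\ge2\,\frac{(1-\eta)^2}{(1+\eta)^2}\ge2(1-4\eta),\qquad\text{so}\qquad\|y-y'\|^2=4-\|y+y'\|^2\le32\eta.
\]
The certificate cones are nested, so the same bound holds at all earlier times.
\end{proof}

We can now prove the voting rule. A narrow cone is generated by a small convex body, and random low-dimensional shadows of that body are nearly round, as in Dvoretzky's theorem. We use an increment argument of Schechtman~\cite{Sch} to make this uniform over many shadows.

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
Put $t=\beta^2\sigma/36$. Then $r+\sigma\ll t^2\ll\sigma^2$, and Theorem~\ref{thm:thin} provides a cone $\cC'$. Let $T_0'$ be its first sufficient time.

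\emph{Step 1: we may replace $\cC$ by $\cC'$.} A set that is sufficient for $\cC'$ is sufficient for $\cC$. For a fixed set of size $k$, the two notions disagree with probability $\pi_k=\PP(T_0\le k<T_0')$. By Lemma~\ref{lem:T0},
\[
\sum_k\pi_k=\E(T_0'-T_0)=\delta(\cC')-\delta\le e^{-t^2/10}.
\]
Thus $T_0'=T_0$ with high probability. The probability of a disagreement on $[m]\setminus\Lambda$, for any $m$ and any $\Lambda\in\cL_m$, is at most
\[
\sum_m\sum_{\Lambda\in\cL_m}\pi_{m-|\Lambda|}\le(4r+1)\,e^r\,e^{-t^2/10}\to0.
\]
For the rest of the proof, sufficiency and the symbols $\cY_m$, $\Delta_m$, $R_m$ refer to $\cC'$.

\emph{Step 2: the time $M$.} Define $M=\max\{m:\Delta_m\le2r\}$. The event $\{M=m\}$ is determined by $(\Delta_m,\Delta_{m+1})$. Hence \eqref{eq:cond} gives $R_M\le3r$ with high probability, while Lemma~\ref{lem:green} gives $R_M\ge r$ with high probability. This is the first claim in (i). It follows that $M=\delta+O_P(\sigma+r)$. So $M/\delta\to1$ in probability, and with high probability $M\le\delta+t^2/4$. In that case $\cY_M$ is, with high probability, nonzero and as narrow as in Theorem~\ref{thm:thin}(ii).

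\emph{Step 3: the weights and the quota.} Given $M$, draw an independent Haar orthogonal $M\times M$ matrix $\bU$, and set $\cY=\bU^T\cY_M$. By \eqref{eq:inv}, $\cY$ and $\bU$ are independent given $M$. Choose a unit vector $u\in\cY$ as a measurable function of $\cY$, and let
\[
W=\{z\perp u:\ u+z\in\cY\}.
\]
By Step 2, with high probability $\cY$ is the cone generated by $u+W$, and $W$ is a compact convex set that contains $0$ and lies in the ball of radius $6\sqrt{t/\sigma}=\beta$. If $\cY$ is not of this form, take $u$ to be a fixed unit vector and $W=\{0\}$. Let $h$ be the support function of $W$, which is nonnegative and $\beta$-Lipschitz. Define $\sqrt B$ to be $\sqrt M$ times the average of $h$ over the unit sphere.

Let $\rho$ be an independent $\chi_M$ variable and put $\gamma=\rho\,\bU u$. Given $(M,\cY)$, the vector $\gamma$ is standard Gaussian. Set $g_k=\gamma_{M+1-k}$ for $k\le M$, and continue the sequence with fresh standard normal variables. Then $(g_k)$ is i.i.d.\ and independent of $(M,B)$, and $w(\Lambda)=\|\gamma_\Lambda\|^2$.

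\emph{Step 4: the voting rule.} By Lemma~\ref{lem:dual}, $[M]\setminus\Lambda$ is sufficient if and only if the projection of $\bU(u+W)$ onto the coordinates in $\Lambda$ contains the origin. By the separation theorem, this holds if and only if
\begin{equation}\label{eq:sep}
\sqrt M\ip{a}{\bU u}+\sqrt B+X_a\ge0\quad\text{for all unit $a$ supported in }\Lambda,
\end{equation}
where $X_a=\sqrt M\,h(\bU^Ta)-\sqrt B$.

Condition on $(M,\cY)$. Each $X_a$ is centered, with sub-Gaussian norm at most $A\beta$. For unit vectors $a,b$, the vectors $c=(a+b)/2$ and $d=(a-b)/2$ are orthogonal. Given $\bU^Tc$, the vector $\bU^Td$ is uniform on the sphere of radius $\|d\|$ in $(\bU^Tc)^\perp$. The function $z\mapsto h(\bU^Tc+z)-h(\bU^Tc-z)$ is odd and $2\beta$-Lipschitz. Hence $X_a-X_b$ has sub-Gaussian norm at most $A\beta\|a-b\|$.

Let $X^*$ be the supremum of $|X_a|$ over the unit vectors supported either in a member of $\cL_M$ or in the last $3r$ coordinates. For $\epsilon\le1$, this index set has an $\epsilon$-net of size at most $(e^r+1)(3/\epsilon)^{4r}$. Dudley's inequality gives $X^*=O_P(\beta\sqrt r)$. By \eqref{eq:sep}, for the sets $\Lambda$ just described,
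\begin{equation}\label{eq:rule}
\begin{aligned}
\|\gamma_\Lambda\|\le\frac{\rho}{\sqrt M}(\sqrt B-X^*)\ &\Longrightarrow\ [M]\setminus\Lambda\text{ is sufficient},\\
\|\gamma_\Lambda\|>\frac{\rho}{\sqrt M}(\sqrt B+X^*)\ &\Longrightarrow\ [M]\setminus\Lambda\text{ is not sufficient}.
\end{aligned}
\end{equation}
Here $\rho/\sqrt M=1+O_P(\delta^{-1/2})=1+O_P(\beta)$. By Step 2 we may erase the last $r-1$ measurements but not the last $3r$. So \eqref{eq:rule} and the law of large numbers give $(1-o_P(1))r\le B\le(3+o_P(1))r$, which completes (i). The two thresholds in \eqref{eq:rule} are therefore positive with high probability, and their squares are $B+O_P(\beta r)$. This proves (ii).
\end{proof}

For Theorem~\ref{thm:price}(c) we need an exponential moment bound for $V$. The bounds in~\cite{ALMT,MT} are expressed through $\delta$, and we require one expressed through $\sigma$.

\begin{lemma}\label{lem:mgf}
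For $\lambda\ge1$ we have $\E\lambda^{V}\le\lambda^\delta\exp\big(\frac32(\lambda-1)^2\sigma^2\big)$.
\end{lemma}

\begin{proof}
The convex functions
\[
\varphi(z)=\tfrac12\big(\lambda^{-2}\|\Pi_\cC z\|^2+\|\Pi_{\cC^\circ}z\|^2\big),\qquad
\varphi^*(z)=\tfrac12\big(\lambda^{2}\|\Pi_\cC z\|^2+\|\Pi_{\cC^\circ}z\|^2\big)
\]
vanish at the origin and have mutually inverse gradients, so they are Legendre conjugates. The $\chi^2_V$ representation gives $(2\pi)^{-N/2}\int e^{-\varphi}=\E\lambda^V$. The functional Santal\'o inequality~\cite{AKM} states that, for some $b\in\R^N$,
\[
\int e^{-\varphi(z)}\,dz\int e^{-\varphi^*(z)+\ip{b}{z}}\,dz\le(2\pi)^N.
\]
Let $L=\lambda^{-1}\Pi_\cC+\Pi_{\cC^\circ}$, which is a bi-Lipschitz bijection of $\R^N$. Let $c=(1-\lambda^{-1})\E\,\Pi_\cC\bg$, so that $L(\bg)+c$ is centered. We change variables by $L+c$ in the second integral and apply Jensen's inequality, obtaining
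\[
\log\E\lambda^V\le\E\big[\varphi^*(L(\bg)+c)-\tfrac12\|\bg\|^2\big]-\E\log\det\nabla L(\bg).
\]
We have $\varphi^*(L(\bg))=\frac12\|\bg\|^2$ and $\nabla\varphi^*(L(\bg))=\bg+(\lambda-1)\Pi_\cC\bg$, and $\nabla\varphi^*$ is $\lambda^2$-Lipschitz. The first expectation is thus at most
\[
(\lambda-1)\sigma\|c\|+\tfrac12\lambda^2\|c\|^2\le\tfrac32(\lambda-1)^2\sigma^2.
\]
Almost everywhere $\nabla\Pi_\cC$ is symmetric with eigenvalues in $[0,1]$, and $\nabla L=\mathbf I-(1-\lambda^{-1})\nabla\Pi_\cC$. Concavity of the logarithm gives $\log\det\nabla L\ge-(\log\lambda)\operatorname{tr}\nabla\Pi_\cC$. Finally, Gaussian integration by parts gives $\E\operatorname{tr}\nabla\Pi_\cC(\bg)=\E\ip{\bg}{\Pi_\cC\bg}=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(c) and (d)]
Fix $\epsilon>0$. For $m\le2\delta$ we have $\binom mD\le(2e\delta/D)^D=e^{(1+o(1))\ell/2}$.

For (c), let $k=\lceil\delta+\epsilon\ell\rceil$. A union bound, Lemma~\ref{lem:T0}, and Lemma~\ref{lem:mgf} with $\lambda=e^{2/\epsilon}$ give, eventually,
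\[
\PP(T_D>k+D)\le\binom{k+D}{D}\PP(V\ge k)\le\exp\big(\ell-2\ell+\tfrac32\lambda^2\sigma^2\big)\to0.
\]
Since $D=o(\ell)$ and $T_0=\delta+o_P(\ell)$, this proves (c).

For (d), fix $m\le2\delta$. By \eqref{eq:inv}, given $\Delta_m$, the erasure of any particular $D$ rows of $[m]$ is fatal with probability $\PP(R_m\le D\mid\Delta_m)$. On the event $\{\Delta_m\ge(1+\epsilon)\ell\}$, \eqref{eq:cond} therefore yields
\[
\PP(T_D>m\mid\Delta_m)\le4\binom mD\exp\Big(-\tfrac12\big(\sqrt{\Delta_m}-\sqrt D-2\big)^2\Big)\le\frac{o(1)}{(1+\Delta_m)^2},
\]
uniformly in $m$. By \eqref{eq:green}, with high probability $T_D\le m$ for every $m\le2\delta$ such that $\Delta_m\ge(1+\epsilon)\ell$. By Lemmas~\ref{lem:T0} and~\ref{lem:green}, with high probability $m=T_0+\lceil(1+2\epsilon)\ell\rceil-1$ is such a time. This proves (d).
\end{proof}

We end with the two elementary estimates used in Sections~\ref{sec:main} and~\ref{sec:disc}.

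\begin{lemma}\label{lem:top}
Suppose that $1\le D=o(\delta)$ and $n/\delta\to1$. The sum $H$ of the $D$ largest of $g_1^2,\dots,g_n^2$ satisfies $H=\ell+O_P(\omega)$, where $\omega=\sqrt D+D|n/\delta-1|$.
\end{lemma}

\begin{proof}
The convex function $\psi(s)=Ds+\sum_i(g_i^2-s)_+$ has minimum value $H$, attained at the $D$th largest value $s^*$. The form of the $\chi_1^2$ density gives $\bar F(s+s')\le e^{-s'/2}\bar F(s)$ for $s,s'\ge0$. Hence the first two moments of $(g^2-q)_+$ are $O(D/\delta)$. Since $\ell=Dq+\delta\,\E(g^2-q)_+$, Chebyshev's inequality gives
\[
\psi(q)=\ell+O_P(\omega),\qquad\psi'(q)=D-\#\{i:g_i^2>q\}=O_P(\omega).
\]
For fixed $s>0$, the expected number of values above $q+s$ is eventually at most $2De^{-s/2}$, and the expected number above $q-s$ is at least $De^{s/2}/2$. By the Markov and Chebyshev inequalities, $s^*-q=O_P(1)$. Convexity now gives $0\le\psi(q)-H\le|\psi'(q)|\,|q-s^*|=O_P(\omega)$.
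\end{proof}

For $K$ proportional to $N$, the following estimate is contained in~\cite{GNP}.

\begin{lemma}\label{lem:l1}
Let $N\ge6$, and let $\cC$ be the descent cone of the $\ell_1$ norm at a vector with exactly $K$ nonzero entries, where $1\le K\le N/2$. Then
\[
A^{-1}K\log(N/K)\le\sigma^2\le\delta\le AK\log(N/K).
\]
\end{lemma}

\begin{proof}
The upper bound on $\delta$ follows from~\cite[Proposition~3.10]{CRPW}. For the lower bound, let $S$ be the support and assume by symmetry that the nonzero entries are positive. The polar cone consists of the vectors that, for some $s\ge0$, equal $s$ on $S$ and are bounded by $s$ in absolute value elsewhere. The level $X$ of $\Pi_{\cC^\circ}\bg$ minimizes $\sum_{j\in S}(g_j-s)^2+\sum_{j\notin S}(|g_j|-s)_+^2$ over $s\ge0$. Hence
\[
KX\ge\sum_{j\in S}g_j+\sum_{j\notin S}(|g_j|-X)_+ .
\]
Define $s_0>0$ by $\PP(|g|\ge3s_0)=\lceil K/2\rceil/(N-K)$. This ratio is at most $\min(2/3,\,2K/N)$, so $s_0^2\ge A^{-1}\log(N/K)$. A binomial variable with integer mean has that mean as a median. So, with probability at least $1/4$, we have $\sum_{j\in S}g_j\ge0$ and $|g_j|\ge3s_0$ for at least $K/2$ indices $j\notin S$. On this event the last display forces $X\ge s_0$. Therefore $\sigma\ge\sqrt K\,\E X\ge\sqrt K\,s_0/4$.
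\end{proof}

\end{document}
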